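# Continuous-Time Quadratic Programming with Time-Dependent Matrices: Feasible Approximations and the Critical Order 2 − 1/β

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concave continuous-time quadratic programs with constraints $B(t)x(t)-\int_0^tK(t,s)x(s)\,ds\le g(t)$ and $x\ge0$. Here $B,K,g$ are nonnegative, $B(t)$ has no zero column, and its nonzero entries are bounded away from zero. Step-function discretizations of such problems have order at most one in general. For data of Hölder class $C^\beta$, $\beta>1$, and any $\eta>0$, we obtain feasible primal and dual solutions with a computable error bound of size $O(n^{-2+1/\beta+\eta})$ from two quadratic programs with $O(n)$ variables. No strict concavity, rank condition or regularity of the optimal solution is needed. Conversely, no order above $2-1/\beta$ holds in all dimensions uniformly over bounded sets of data, even for piecewise polynomials with adaptively chosen knots and degrees. For constant $B$, the primal error attains every order below $\min\{\beta,2\}$.

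*2020 Mathematics Subject Classification:* 90C20, 90C48, 49M25.

*Key words and phrases:* Continuous-time quadratic programming, time-dependent matrices, error bounds, optimal order.

## 1. Introduction

Fix $T>0$ and write $\mathcal Kx(t)=\int_0^tK(t,s)x(s)\,ds$. We consider the *continuous-time quadratic programming problem*

$$
\begin{aligned}
\text{(CQP)}\quad\text{maximize}\quad&\Phi(x)=\int_0^T\Big\{\tfrac12x(t)^\top D(t)x(t)+f(t)^\top x(t)\Big\}dt\\
\text{subject to}\quad&B(t)x(t)-\mathcal Kx(t)\le g(t),\quad x(t)\ge0\quad\text{for }t\in[0,T],
\end{aligned}
$$

where $x:[0,T]\to\mathbb R^q$ is bounded and measurable. The matrices $B$ and $K$ are $p\times q$, and $D(t)$ is symmetric and negative semidefinite. The data $D,f,g,B$ are continuous on $[0,T]$, and $K$ is continuous on $[0,T]^2$. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries. Positive and negative parts are taken componentwise, and $\mathbf 1$ is the vector of ones. The class $C^\beta$ consists of the functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$.

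The case $D=0$ is Bellman's bottleneck problem [3]. Levinson [9] developed its duality theory for time-dependent matrices, and Wu [15, 16] studied its discretization by step functions in that setting. Bampou and Kuhn [2] proved convergence of polynomial and piecewise polynomial approximations under Slater-type conditions.

For quadratic objectives, Andreani, Gonçalves and Silva [1] proved convergence of a discretization in the strictly concave case. The work closest to ours is that of Wen, Lur and Lu [14], extended to fractional objectives in [10]. For constant $B$ and $K$, they construct feasible primal and dual solutions from a quadratic program with $n$ time steps. Their computable error bound has size $O(\omega(T/n)+1/n)$, where $\omega$ is a modulus of continuity of the data. Smoother data do not raise this order above one, and no feasible step function does better in general (Example 6.1).

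Related estimates in optimal control rely on properties of the optimal solution. The first-order estimate for mixed constraints in [4] uses coercivity and independence of the active constraints. The higher-order schemes in [7] and [12] treat control constraints, under coercivity and under a bang-bang growth condition, respectively.

We extend the error estimate of [14] to time-dependent matrices and raise its order. Our only structural assumptions are (A1) and (A2) of Section 2, which for constant matrices are those of [14]. The results are as follows.

- For $C^\beta$ data with $\beta>1$, quadratic programs with $O(n)$ variables give feasible primal and dual solutions with a computable error bound of any prescribed order below $2-1/\beta$ (Theorem 4.1). The order thus approaches $3/2$ for data with Lipschitz derivatives and $2$ for smooth data. For merely continuous data, the order in [14] is retained.
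- If $B$ is constant, the primal error attains every order below $\min\{\beta,2\}$.
- No order above $2-1/\beta$ holds in all dimensions, uniformly over bounded $C^\beta$ data, for feasible solutions with $O(n)$ oscillations (Theorem 6.1). This class contains our solutions and all piecewise polynomials with $O(n)$ coefficients.

To our knowledge, the exponent $2-1/\beta$ is new both as an upper and as a lower bound. We do not determine the best exponent for each fixed dimension.

For constant $B$, an average of translates of a feasible solution is almost feasible, and Jensen's inequality controls its objective value. This use of convexity and mollification is classical; compare Krylov [8]. For variable $B$, averaging can violate the constraints at first order. We use a minimax argument to test the violation against a single multiplier, and then control it through the minors of local polynomial approximations of the data. The proof borrows Rockafellar's elementary vectors [11], an inequality of Glaeser's type [6], and the doubling argument behind Marchaud's inequality. The lower bound comes from a chain of oscillators, each of which passes an oscillation to the next at a higher frequency.

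Section 2 treats duality, and Section 3 defines the discrete problems. Section 4 constructs the approximate solutions and proves the error estimate. Section 5 discusses their convergence. Section 6 contains the computational procedure and the examples that prove sharpness.

## 2. Duality Properties of (CQP)

We write $V(\mathrm P)$ for the optimal value of a problem (P), and put $\mathcal K^*w(t)=\int_t^TK(s,t)^\top w(s)\,ds$. As in [14], the dual problem is

$$
\begin{aligned}
\text{(DCQP)}\quad\text{minimize}\quad&\Psi(u,w)=\int_0^T\Big\{-\tfrac12u^\top Du+g^\top w\Big\}dt\\
\text{subject to}\quad&B^\top w-\mathcal K^*w\ge Du+f,\quad w\ge0\quad\text{on }[0,T],
\end{aligned}
$$

with $u$ and $w$ bounded and measurable.

**Theorem 2.1 (Weak duality).** *If $x$ and $(u,w)$ are feasible, then $\Phi(x)\le\Psi(u,w)$.*

*Proof.* We have $\frac12x^\top Dx\le-\frac12u^\top Du+x^\top Du$. The constraints and Fubini's theorem give $\int x^\top(Du+f)\le\int w^\top(Bx-\mathcal Kx)\le\int g^\top w$. ∎

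We assume throughout that (CQP) satisfies the following conditions.

**(A1)** All entries of $B$, $K$ and $g$ are nonnegative.

**(A2)** No $B(t)$ has a zero column, and there is $\sigma>0$ such that every nonzero entry of every $B(t)$ is at least $\sigma$.

Put $\kappa=\max|K|$, $\Lambda=\sigma^{-1}e^{\kappa T/\sigma}$ and

$$
X=1+\Lambda\max|g|,\qquad W=1+\Lambda\max(6X|D|+|f|),\qquad Y=X+(2+\Lambda\kappa T)W .
$$

For a bounded measurable scalar function $d\ge0$, define

$$
\theta_d(t)=\frac{d(t)}\sigma+\frac{\kappa}{\sigma^2}\int_0^te^{\kappa(t-s)/\sigma}d(s)\,ds .
$$

Direct integration gives

$$
\sigma\theta_d(t)=d(t)+\kappa\int_0^t\theta_d,\qquad\int_0^T\theta_d\le\Lambda\int_0^Td,\qquad\sup\theta_d\le\Lambda\sup d. \tag{1}
$$

The solution $\theta_d^*$ of $\sigma\theta^*_d(t)=d(t)+\kappa\int_t^T\theta_d^*$ is obtained by reversing time and satisfies the same bounds. The next lemma adapts the truncations and exponential corrections used in [9, 14].

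**Lemma 2.1.**

(i) *If $0\le x\le6X\mathbf 1$ and $|(Bx-\mathcal Kx-g)^+|\le d$, then $\tilde x=(x-\theta_d\mathbf 1)^+$ is feasible for (CQP), and $\Phi(\tilde x)\ge\Phi(x)-W\int_0^Td$.*

(ii) *If $u$ and $w\ge0$ are bounded and $|(Du+f-B^\top w+\mathcal K^*w)^+|\le d$, then $(u,w+\theta_d^*\mathbf 1)$ is feasible for (DCQP), with objective value at most $\Psi(u,w)+X\int_0^Td$.*

*Proof.* (i) Fix $t$ and a row $i$. If $(B\tilde x)_i=0$, the constraint holds by (A1). Otherwise some $j$ has $B_{ij}\ge\sigma$ and $\tilde x_j=x_j-\theta_d$. Since $0\le x-\tilde x\le\theta_d\mathbf 1$,

$$
(B\tilde x)_i\le(Bx)_i-\sigma\theta_d\le g_i+(\mathcal K\tilde x)_i+d+\kappa\int_0^t\theta_d-\sigma\theta_d=g_i+(\mathcal K\tilde x)_i .
$$

The integrand of $\Phi$ changes by at most $(6X|D|+|f|)\theta_d$, and (1) gives the estimate.

(ii) Adding $\theta_d^*\mathbf 1$ increases each component of $B^\top w-\mathcal K^*w$ by at least $\sigma\theta_d^*-\kappa\int_t^T\theta_d^*=d$. It increases $\Psi$ by $\int|g|\theta_d^*\le X\int d$. ∎

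We use the following case of the minimax theorem [13]: a continuous concave-convex function on a product of two nonempty, bounded, closed, convex subsets of Hilbert spaces has a saddle point.

**Theorem 2.2 (Strong duality).** *We have $V(\mathrm{CQP})=V(\mathrm{DCQP})$. Problem (CQP) has an optimal solution with components in $[0,X]$, and (DCQP) has one with components in $[0,Y]$.*

*Proof.* Let $(x,w)$ be a saddle point of $\Phi(x)+\int w^\top(g-Bx+\mathcal Kx)$ over $0\le x\le X\mathbf 1$ and $0\le w\le W\mathbf 1$. Put
$$d=|(Bx-\mathcal Kx-g)^+|,\qquad d'=|(Dx+f-B^\top w+\mathcal K^*w)^+|.$$
By optimality of $w$, the saddle value is $\Phi(x)-W\int d$. By the first-order condition for $x$, it is also $\Psi(x,w)+X\int d'$. Lemma 2.1 gives feasible solutions with $\Phi(\tilde x)\ge\Psi(x,w+\theta^*_{d'}\mathbf 1)$, and these are optimal by Theorem 2.1. The bounds follow from (1) and $d'\le X|D|+|f|+\kappa TW$. ∎

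## 3. Discretization of Continuous-Time Quadratic Programming Problems

An *unsigned problem* is a problem of the form (CQP) in which (A1) and (A2) are not required. After restriction to $u\ge0$ and reversal of time, (DCQP) is an unsigned problem in the unknown $(u,w)$. Its objective is $-\Psi$, its constraint matrix is $[D,\,-B^\top]$, its right-hand side is $-f$, and its kernel is $[0,\,-K(T-s,T-t)^\top]$. One construction will therefore serve for both problems.

Fix an integer $k\ge1$ and divide $[0,T]$ into $n$ cells of length $h=T/n$. A superscript $(n)$ on a data function denotes its interpolant of degree $k$ at $k+1$ equally spaced points of each closed cell. For $K$ we interpolate in both variables, and $\mathcal K^{(n)}$ is the resulting operator.

Write a polynomial on a cell as $\sum_jc_j\tau^j$ in the local variable $\tau\in[0,1]$. We call it *dominant* if

$$
c_0\ge\sum_{j\ge1}|c_j| .
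$$

Its values then lie in $[0,2c_0]$. Dominant polynomials of bounded degree form a polyhedral convex cone. A piecewise polynomial vector function is dominant if every component is dominant on every cell.

Given an unsigned problem, a bound $N>0$ and a weight $\varrho>0$, consider

$$
\begin{aligned}
(\mathrm Q_n)\quad\text{maximize}\quad&\Phi(x)-\varrho\int_0^T\mathbf 1^\top z\,dt\\
\text{subject to}\quad&x\text{ is dominant of degree at most }k,\text{ with all }c_0\le3N,\\
&z\ge0\text{ is constant on each cell},\\
&g^{(n)}-B^{(n)}x+\mathcal K^{(n)}x+z\text{ is dominant}.
\end{aligned}
$$

The last function has degree at most $3k+1$, and its coefficients are affine in those of $x$ and $z$. Thus $(\mathrm Q_n)$ is a concave quadratic program with $O(n)$ variables and $O(n)$ linear constraints. It is feasible, since we may take $x=0$ and $z$ large. It is solvable, since the coefficients of $x$ are bounded and $\varrho>0$.

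Let $(\mathrm P_n)$ be this program for (CQP), with $N=X$ and $\varrho=W$. Let $(\mathrm D_n)$ be this program for the reversed dual, with $N=Y$ and $\varrho=X$, written as the minimization of $\Psi(u,w)+X\int\mathbf 1^\top z$.

## 4. Constructing Approximate Solutions

Let $(x_n,z_n)$ and $(u_n,w_n,z_n')$ solve $(\mathrm P_n)$ and $(\mathrm D_n)$, both read in the original time direction. Put

$$
\begin{aligned}
\epsilon_n&=\sup|g-g^{(n)}|+6X\big(\sup|B-B^{(n)}|+T\sup|K-K^{(n)}|\big),\\
\bar\epsilon_n&=\sup|f-f^{(n)}|+6Y\big(\sup|D-D^{(n)}|+\sup|B-B^{(n)}|+T\sup|K-K^{(n)}|\big).
\end{aligned}
$$

The constraint violations of $x_n$ and $(u_n,w_n)$ are at most the step functions $d=|z_n|+\epsilon_n$ and $d'=|z_n'|+\bar\epsilon_n$. Our approximate solutions are

$$
\tilde x_n=(x_n-\theta_d\mathbf 1)^+,\qquad(u_n,\tilde w_n)=(u_n,\;w_n+\theta_{d'}^*\mathbf 1). \tag{2}
$$

By Lemma 2.1 they are feasible at every $t$, and

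$$
V(\mathrm P_n)-TW\epsilon_n\le\Phi(\tilde x_n)\le V(\mathrm{CQP})\le\Psi(u_n,\tilde w_n)\le V(\mathrm D_n)+TX\bar\epsilon_n. \tag{3}
$$

Both errors are therefore bounded by the computable number

$$
\varepsilon_n=V(\mathrm D_n)-V(\mathrm P_n)+T(W\epsilon_n+X\bar\epsilon_n). \tag{4}
$$

It remains to estimate $\varepsilon_n$. For $\beta>1$, write $\beta_0=\min\{\beta,2\}$. We extend every function on $[0,T]$, including $\mathcal Kx$ and $\mathcal K^*w$, to an even function of period $2T$. The derivative $B'$ of the extended $B$ is then odd. We write $\oint=\frac12\int_{-T}^T$, which agrees with $\int_0^T$ on even functions.

**Lemma 4.1.** *Let the data be of class $C^\beta$ with $\beta>1$, and let $x$ be bounded. For $|a|\le T/2$ put $S\phi=\frac12(\phi(\cdot+a)+\phi(\cdot-a))$. Then*

$$
\oint|S\phi-\phi|\quad(\phi=D,f,g),\qquad\oint|B(t)-B(t-a)-aB'(t)|\,dt,\qquad\oint|S\mathcal Kx-\mathcal KSx|
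$$

*are all $O(|a|^{\beta_0})$. The constants depend on $x$ only through $\sup|x|$.*

*Proof.* By symmetry we may take $a>0$. All the integrands are $O(a)$. For the last one, note that $\mathcal Kx$ is Lipschitz and that moving the shift from $x$ to $K$ gives $\mathcal KSx-\mathcal Kx=O(a)$. Hence the points within distance $a$ of $T\mathbb Z$ contribute $O(a^2)$. Elsewhere, Taylor's formula settles the first two estimates.

For the third, extend $K$ to a $C^{\beta_0}$ function on $\mathbb R^2$. For $t\in[a,T-a]$,

$$
\begin{aligned}
\mathcal Kx(t\pm a)-\int_0^tK(t,s)x(s\pm a)\,ds={}&\int_0^{\pm a}K(t\pm a,s)x(s)\,ds\\
&+\int_0^t[K(t\pm a,s\pm a)-K(t,s)]\,x(s\pm a)\,ds .
\end{aligned}
$$

Add the two identities. The first terms on the right cancel up to $O(a^2)$, because $x$ is even. The second terms give

$$
a\int_0^t(\partial_t+\partial_s)K(t,s)\,[x(s+a)-x(s-a)]\,ds+O(a^{\beta_0}).
$$

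Moving the shifts to the kernel shows that the last integral is $O(a^{\beta_0-1})$. ∎

The next lemma continues a null vector of a polynomial matrix in time without enlarging any component by more than a constant factor. The constant does not depend on the coefficients of the matrix.

**Lemma 4.2.** *Let $\tilde B$ be a $p\times q$ polynomial matrix and $\tilde A=[\tilde B,\ I]$. Let $P$ be a symmetric $q\times q$ polynomial matrix that is positive definite on a compact interval $J$. There are a constant $C$, depending only on $p$, $q$ and a bound for the degrees, and a set $Z\subset J$ of at most $C$ points, containing the endpoints, with the following property.*

*Let $t\in J\setminus Z$, $R=\frac12\operatorname{dist}(t,Z)$, and let $y=(x,s)$ satisfy $\tilde A(t)y=0$. Then there is a polynomial vector $U=(U^x,U^s)$ of degree at most $C$ with $U(t)=y$ and $\tilde AU\equiv0$, such that for $|\tau-t|\le R$,*

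$$
|U_j(\tau)|\le C|y_j|\ \text{ for all }j,\qquad U^x(\tau)^\top P(\tau)U^x(\tau)\le C\,x^\top P(t)x .
$$

*Proof.* Let $\pi_0=1$, and let $\pi_1,\dots,\pi_q$ be the leading principal minors of $P$. Jacobi's formula [5, Chapter X] states that

$$
x^\top Px=\sum_{i=1}^q\frac{(Mx)_i^2}{\pi_{i-1}\pi_i}, \tag{5}
$$

where $M_{ij}$ is the determinant formed from rows $1,\dots,i$ and columns $1,\dots,i-1,j$ of $P$. The polynomial matrix

$$
\mathsf A=\begin{pmatrix}\tilde B&I&0\\M&0&-I\end{pmatrix}
$$

has full row rank everywhere. Consider the $\pi_i$ and the maximal minors of $\mathsf A$ that are not identically zero. Let $Z$ consist of the endpoints of $J$ and those real parts of their complex zeros that lie in $J$. Every such zero has distance at least $2R$ from $t$. Factoring shows that each of these polynomials $\pi$ satisfies

$$
C^{-1}|\pi(t)|\le|\pi(\tau)|\le C|\pi(t)|\qquad\text{for }|\tau-t|\le R. \tag{6}
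$$

A nonzero vector of minimal support in a subspace is called elementary. Every vector in the subspace is a sum of elementary vectors whose nonzero components have the same signs as its own [11]. Decompose $(y,M(t)x)\in\ker\mathsf A(t)$ in this way.

For each summand, remove one index from its support and extend the remaining columns to a basis. By Cramer's rule, the summand is a constant multiple of the vector of signed maximal minors formed from this basis and the removed column, evaluated at $t$. The same formula at $\tau$ gives a polynomial vector in $\ker\mathsf A(\tau)$. By (6), each of its components grows by at most the factor $C$.

The sum of these polynomial vectors has the form $(U,MU^x)$. Since the summands do not cancel at $t$,
$$|U_j(\tau)|\le C|y_j|,\qquad |(M(\tau)U^x(\tau))_i|\le C|(M(t)x)_i|.$$
Now use (5) and (6). ∎

For $\delta>0$, let $\varphi$ be the probability density proportional to $\big((1-t^2/\delta^2)^+\big)^{k+1}$. The following proposition is the main step.

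**Proposition 4.1.** *Consider an unsigned problem with $C^\beta$ data, $\beta>1$. Let $x^*$ be feasible, with slack $s^*=g-Bx^*+\mathcal Kx^*$. Suppose $y^*=(x^*,s^*)\le\mathbf N$ for a constant vector $\mathbf N$, and let $\varrho>0$. For all sufficiently small $\delta$, the set*

$$
\mathcal Y=\{\varphi*\upsilon:\ 0\le\upsilon\le2\mathbf N\}
$$

*contains a function $\bar y=(\bar x,\bar s)$ such that*

$$
\Phi(\bar x)-\varrho\int_0^T|g+\mathcal K\bar x-B\bar x-\bar s|\,dt\ \ge\ \Phi(x^*)-C\delta^{2-1/\beta}\ln^2(1/\delta). \tag{7}
$$

*If $B$ is constant, the last term can be replaced by $C\delta^{\beta_0}$. The constant $C$ and the threshold for $\delta$ depend only on $p,q,T,\beta,k,\varrho,\mathbf N$ and a bound for the $C^\beta$ norms of the data.*

*Proof.* Put $\ell=\delta^{1/\beta}$ and $L=\ln(1/\delta)$, and assume $L\ge1$ and $6\ell\le T$. Since $\beta_0\ge2-1/\beta$,

$$
\rho^{\beta_0}\le\rho^2/\ell\qquad\text{for }\rho\ge\delta. \tag{8}
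$$

Write $A=[B,\ I]$ and $\|x\|_t^2=-x^\top D(t)x$. Let $\xi_1,\xi_2$ be independent random variables with density $\varphi$.

*Step 1: a saddle point.* Let $(\bar y,w)$ be a saddle point of

$$
\Phi(x)+\int_0^Tw^\top(g+\mathcal Kx-Ay)\,dt
$$

over $y=(x,s)\in\mathcal Y$ and $-\varrho\mathbf 1\le w\le\varrho\mathbf 1$. The saddle value $\bar V$ is the left side of (7). We may assume $\bar V\le\Phi(x^*)$, since otherwise there is nothing to prove.

The functions $\bar g=g+\mathcal Kx^*=Ay^*$ and $\bar f=f+\mathcal K^*w$ are Lipschitz. Define the bounded functions

$$
v=A^\top w-(\bar f+D\bar x,\,0),\qquad\hat v=\varphi*v,\quad\hat w=\varphi*w,\quad\hat x=\varphi*\bar x .
$$

By the first-order condition, $\bar y$ minimizes $\oint v^\top y=\oint\hat v^\top\upsilon$ over $y=\varphi*\upsilon\in\mathcal Y$. Hence

$$
\bar V=\oint\Big\{\tfrac12\|\bar x\|_t^2+g^\top w+2\mathbf N^\top\hat v^-\Big\}dt. \tag{9}
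$$

*Step 2: a nonnegative kernel.* Put

$$
\begin{aligned}
Q(t,t')&=v(t)^\top y^*(t')+\tfrac12\|\bar x(t)-x^*(t')\|_t^2,\\
G(t,t')&=\mathbb E\,Q(t+\xi_1,t')+2\mathbf N^\top\hat v^-(t).
\end{aligned}
$$

Since $0\le y^*\le\mathbf N$,

$$
G(t,t')\ge\sum_j|\hat v_j(t)|\,y_j^*(t')+\tfrac12\mathbb E\|\bar x(t+\xi_1)-x^*(t')\|_{t+\xi_1}^2\ge0. \tag{10}
$$

By Jensen's inequality, the expectation in (10) is at least $\|\hat x(t)-x^*(t')\|_t^2-C\delta$. When $Q$ is expanded, the terms $\bar x^\top Dx^*$ cancel, leaving

$$
\begin{aligned}
Q(t,t')={}&w(t)^\top\bar g(t')-\bar f(t)^\top x^*(t')+\tfrac12\|\bar x(t)\|_t^2+\tfrac12\|x^*(t')\|_t^2\\
&-w(t)^\top[B(t')-B(t)]x^*(t').
\end{aligned} \tag{11}
$$

Define

$$
\Gamma(a)=\mathbb E\oint G(t,t+a+\xi_2)\,dt,\qquad H(t)=\mathbb E\,[G(t,t+\xi_2)+G(t+\xi_2,t)].
$$

Both are nonnegative, and $\oint H=2\Gamma(0)$. By (11), $G(t,t')$ is a function of $t$ plus a function of $t'$, up to $O(|t-t'|+\delta)$. Therefore

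$$
G(t,t')+G(t'+\xi_2,t+\xi_2)=G(t,t+\xi_2)+G(t'+\xi_2,t')+O(|t-t'|+\delta).
$$

Taking expectations and using $G\ge0$ gives

$$
G(t,t')\le H(t)+H(t')+C(|t-t'|+\delta). \tag{12}
$$

Next put $F=B'x^*$. Since $Q(-t,-t')=Q(t,t')$, the integral $\oint Q(t,t+\zeta)\,dt$ is even in $\zeta$, and so is the integral of each term of (11). Average the first four terms over $\pm\zeta$ and apply Lemma 4.1. For $|\zeta|\le T/2$, (9) then gives

$$
\oint\big\{Q(t,t+\zeta)+2\mathbf N^\top\hat v^-\big\}dt=\bar V-\Phi(x^*)-\zeta\oint w(t)^\top F(t+\zeta)\,dt+O(|\zeta|^{\beta_0}).
$$

Take $\zeta=a+\xi_1+\xi_2$ with $0\le a\le\ell$. By the symmetry between $\xi_1$ and $\xi_2$,

$$
\Gamma(a)+\Phi(x^*)-\bar V=-\mathbb E\big[(a+2\xi_1)\,\Omega(a+\xi_1)\big]+O\big((a+\delta)^{\beta_0}\big), \tag{13}
$$

where

$$
\Omega(a)=\oint\hat w(t)^\top F(t+a)\,dt .
$$

If $B$ is constant, then $\Omega=0$, and (13) with $a=0$ proves the assertion for that case.

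In general, $\Omega$ is bounded. It is also odd, because $\hat w$ is even and $F$ is odd. Put

$$
\Theta=\frac1\ell+\sup_{a>0}\frac{|\Omega(a)|}{a+\delta}<\infty .
$$

By (8) and (13),

$$
\Gamma(a)+\big(\Phi(x^*)-\bar V\big)\le C(a+\delta)^2\,\Theta\qquad(0\le a\le\ell), \tag{14}
$$

and both terms on the left are nonnegative. It suffices to prove $\Theta\le CL^2/\ell$.

*Step 3: second differences of $\Omega$.* Divide each of $[-T,0]$ and $[0,T]$ into $\lceil T/\ell\rceil$ equal intervals. On each interval, take Taylor polynomials $\tilde B,\tilde D$ of degree $\lceil\beta\rceil-1$. Then

$$
|B-\tilde B|+|D-\tilde D|\le C\delta,\qquad|B'-\tilde B'|\le C\delta/\ell .
$$

Put $P=-\tilde D+C_1\delta I$, with $C_1$ chosen so that $\delta I\preceq P+D\preceq C\delta I$. Let $Z$ be the periodic extension of the union of the sets given by Lemma 4.2. It has at most $C/\ell$ points per period. Write $R=R(t)=\frac12\operatorname{dist}(t,Z)$.

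For fixed $x$, the nonnegative function $\phi(\tau)=\|x\|_\tau^2$ satisfies $\phi(t)+\phi(2\tau-t)\le2\phi(\tau)+C|\tau-t|^{\beta_0}|x|^2$ when $|\tau-t|\le R$. Hence

$$
\|x\|_t^2\le2\|x\|_\tau^2+C|\tau-t|^{\beta_0}|x|^2\qquad(|\tau-t|\le R). \tag{15}
$$

Fix $0<a\le\ell$ and put $\rho=a+\delta$. For $\hat w,\hat v,\hat x$, let $\Delta$ denote the value at $t-a$ minus the value at $t$. For $y^*,x^*,F$, let it denote the value at $t+a$ minus the value at $t$. Since $\Omega(0)=0$,

$$
\Omega(2a)-2\Omega(a)=\oint\Delta\hat w^\top\Delta F\,dt. \tag{16}
$$

Let $m\ge1$ be a parameter, and call $t$ *good* if $R\ge m\rho$. The other points have measure at most $Cm\rho/\ell$ per period, and the integrand in (16) is bounded.

At a good point, the Lipschitz continuity of $B,D,\bar f,\bar g$ and (8) give

$$
\begin{gathered}
\Delta F=\tilde B'(t)\Delta x^*+O(\rho/\ell),\qquad\tilde A(t)\Delta y^*=O(\rho),\\
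\tilde A(t)^\top\Delta\hat w=\Delta\hat v+(D(t)\Delta\hat x,\,0)+O(\rho).
\end{gathered} \tag{17}
$$

Apply Lemma 4.2 to $y=(\Delta x^*,-\tilde B(t)\Delta x^*)=\Delta y^*+O(\rho)$. Markov's inequality for polynomials on $[t-R,t+R]$ yields

$$
|U_j'(t)|\le\frac CR\big(|\Delta y_j^*|+\rho\big).
$$

Since $R\le\ell$, we have $R^{\beta_0}\le\delta+R^2$. By (15) and Lemma 4.2, $\|U^x(\tau)\|_t^2\le C(\|\Delta x^*\|_t^2+\delta+R^2)$ for $|\tau-t|\le R$. Markov's inequality, applied to $\tau\mapsto(-D(t))^{1/2}U^x(\tau)$, gives

$$
\|(U^x)'(t)\|_t\le\frac CR\big(\|\Delta x^*\|_t+\sqrt\delta\big)+C .
$$

Differentiating $\tilde AU\equiv0$ shows that $\tilde B'(t)\Delta x^*=-\tilde A(t)U'(t)$. Combining this with (17) and the Cauchy–Schwarz inequality, we obtain

$$
|\Delta\hat w^\top\Delta F|\le\frac CR\Big[\sum_j|\Delta\hat v_j||\Delta y_j^*|+\|\Delta\hat x\|_t^2+\|\Delta x^*\|_t^2+\rho\Big]+C\|\Delta\hat x\|_t+\frac{C\rho}\ell. \tag{18}
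$$

By (10) and the triangle inequality, the bracket is at most $C\rho+C\sum G(t_1,t_2)$, where the sum runs over $t_1\in\{t-a,t\}$ and $t_2\in\{t,t+a\}$. By (12), it is thus at most
$$C\big(H(t-a)+H(t)+H(t+a)+\rho\big).$$
On the good set $1/R\le1/(m\rho)$, and the integral of $1/R$ over that set is at most $CL/\ell$. So the first term of (18) has integral at most

$$
\frac{C\,\Gamma(0)}{m\rho}+\frac{C\rho L}\ell\le C\rho\Big(\frac\Theta m+\frac L\ell\Big).
$$

For the second term, write

$$
\Delta\hat x=\mathbb E[\bar x(t-a+\xi_1)-x^*(t+\xi_2)]-\mathbb E[\bar x(t+\xi_1)-x^*(t+\xi_2)].
$$

At a good point, Jensen's inequality, (15) and (10) give

$$
\|\Delta\hat x\|_t^2\le C\,\mathbb E\,[G(t-a,t+\xi_2)+G(t,t+\xi_2)]+C\rho^{\beta_0}.
$$

The integral of the right side is at most $C(\Gamma(a)+\Gamma(0)+\rho^{\beta_0})\le C\rho^2\Theta$, by (8) and (14). Hence $\|\Delta\hat x\|_t$ has integral at most $C\rho\sqrt\Theta$ over the good set. Altogether,

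$$
|\Omega(2a)-2\Omega(a)|\le C(a+\delta)\,\Xi,\qquad\Xi=\frac{m+L}\ell+\frac\Theta m+\sqrt\Theta, \tag{19}
$$

where $C$ does not depend on $m$.

*Step 4: conclusion.* For $0<a\le\ell$, let $J$ be the least integer with $2^Ja>\ell$. By (19),

$$
\begin{aligned}
|\Omega(a)|&\le2^{-J}|\Omega(2^Ja)|+\sum_{j<J}2^{-j-1}\big|\Omega(2^{j+1}a)-2\Omega(2^ja)\big|\\
&\le Ca/\ell+C(Ja+\delta)\,\Xi .
\end{aligned}
$$

Here $Ja\le Ca\ln(2/a)\le CL(a+\delta)$. For $a>\ell$ we simply have $|\Omega(a)|\le Ca/\ell$. Consequently

$$
\Theta\le C_2L\Big(\frac{m+L}\ell+\frac\Theta m+\sqrt\Theta\Big),
$$

with $C_2\ge1$ independent of $m$. The choice $m=2C_2L$ gives $\Theta\le CL^2/\ell+CL\sqrt\Theta$, and so $\Theta\le CL^2/\ell$. Now (14) with $a=0$ proves (7). ∎

We next pass from smooth functions to the discrete problem. For $\gamma>0$ put

$$
\alpha_k(\gamma)=\frac{(k+1)\gamma}{k+1+\gamma}.
$$

This number increases to $\gamma$ as $k\to\infty$.

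**Lemma 4.3.** *Let $x^*$ be a feasible solution of an unsigned problem with $x^*\le N\mathbf 1$, and let $n\ge2$. Then $\Phi(x^*)-V(\mathrm Q_n)$ is at most*

(a) *$C(\omega(h)+h)$, if the data have modulus of continuity $\omega$;*

(b) *$Cn^{-\alpha_k(2-1/\beta)}\ln^2n$, if the data are of class $C^\beta$ with $\beta>1$;*

(c) *$Cn^{-\alpha_k(\beta_0)}$, if the data are as in (b) and $B$ is constant.*

*Proof.* Suppose that $(x,s)$ is dominant of degree at most $k$, and that $x$ satisfies the bound $c_0\le3N$. Put $e=g^{(n)}-B^{(n)}x+\mathcal K^{(n)}x-s$. On each cell, let $z_i$ be the sum of the absolute values of the coefficients of $e_i$. Then $e+z$ is dominant, and hence so is $s+e+z$. Thus $(x,z)$ is feasible for $(\mathrm Q_n)$. Norms on polynomials of degree at most $3k+1$ are equivalent, so

$$
V(\mathrm Q_n)\ge\Phi(x)-C_k\varrho\int_0^T|e|\,dt, \tag{20}
$$

with $C_k$ depending only on $k$.

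For (a), take the cell averages of $(x^*,s^*)$. Then $|e|\le C(\omega(h)+h)$, and Jensen's inequality gives $\Phi(x)\ge\Phi(x^*)-C\omega(h)$.

For (b), put $\gamma=2-1/\beta$, $\delta=h^{(k+1)/(k+1+\gamma)}$ and $\vartheta=(h/\delta)^{k+1}$. Then $\vartheta=\delta^\gamma=h^{\alpha_k(\gamma)}$. It suffices to consider large $n$. Apply Proposition 4.1 with weight $C_k\varrho$, taking the first $q$ entries of $\mathbf N$ equal to $N$ and the others equal to a bound for the slack.

On its support, $\varphi$ satisfies $|\varphi^{(j)}|\le C\delta^{-j-1}(\delta\varphi)^{1-j/(k+1)}$. Hölder's inequality and the boundedness of $\upsilon$ therefore give

$$
|\bar y_i^{(j)}|\le C\delta^{-j}\,\bar y_i^{\,1-j/(k+1)}\qquad(1\le j\le k+1).
$$

Take the Taylor polynomial of $\bar y_i$ of degree $k$ at the left endpoint of a cell. Its error on the cell is at most $C\vartheta$. By Young's inequality, its coefficients satisfy

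$$
|c_j|\le C\vartheta^{j/(k+1)}c_0^{1-j/(k+1)}\le c_0/k+C'\vartheta\qquad(1\le j\le k).
$$

Adding the constant $kC'\vartheta$ makes it dominant. The resulting function $(x,s)$ is within $C\vartheta$ of $\bar y$, and $x$ satisfies $c_0\le2N+C\vartheta\le3N$. The interpolation errors of the data are $O(h^{\beta_0})$. Thus (20) and (7) give

$$
V(\mathrm Q_n)\ge\Phi(x^*)-C\big(\delta^\gamma\ln^2(1/\delta)+\vartheta+h^{\beta_0}\big),
$$

which proves (b). The proof of (c) is the same, with $\gamma=\beta_0$ and no logarithm. ∎

**Theorem 4.1.** *Assume (A1) and (A2), and let $k\ge1$ and $n\ge2$. The functions (2) are feasible for (CQP) and (DCQP), and*

$$
0\le V(\mathrm{CQP})-\Phi(\tilde x_n)\le\varepsilon_n,\qquad0\le\Psi(u_n,\tilde w_n)-V(\mathrm{DCQP})\le\varepsilon_n,
$$

*where $\varepsilon_n$ is given by (4). Moreover:*

(i) *If the data have modulus of continuity $\omega$, then $\varepsilon_n\le C(\omega(T/n)+1/n)$.*

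(ii) *If $D,f,g,B,K$ are of class $C^\beta$ with $\beta>1$, then*

$$
\varepsilon_n\le C\,n^{-\alpha_k(2-1/\beta)}\ln^2n .
$$

*In particular, for each $\eta>0$ there is a degree $k=k(\eta)$ for which $\varepsilon_n=O(n^{-2+1/\beta+\eta})$.*

(iii) *If the data are as in (ii) and $B$ is constant, then*

$$
V(\mathrm{CQP})-\Phi(\tilde x_n)\le Cn^{-\alpha_k(\min\{\beta,2\})} .
$$

*The constants depend only on $p,q,T,\sigma,k$ and a bound for the data. In (ii) and (iii) this is a bound for the $C^\beta$ norms, and the constants also depend on $\beta$.*

*Proof.* The first assertion follows from (3) and Theorem 2.2. The optimal primal solution of Theorem 2.2 has components in $[0,X]$. The optimal dual solution, reversed in time, is feasible for the unsigned problem underlying $(\mathrm D_n)$ and has components in $[0,Y]$. Lemma 4.3(a) and (b) therefore bound both $V(\mathrm{CQP})-V(\mathrm P_n)$ and $V(\mathrm D_n)-V(\mathrm{CQP})$.

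The numbers $\epsilon_n$ and $\bar\epsilon_n$ are $O(\omega(h))$ in case (i) and $O(h^{\beta_0})$ in case (ii). This proves (i) and (ii). Part (iii) follows from Lemma 4.3(c) and the first inequality in (3). ∎

## 5. Convergence of Approximate Solutions

**Theorem 5.1.** *Assume (A1) and (A2). Every subsequence of $\{\tilde x_n\}$ has a further subsequence that converges weakly-star to an optimal solution of (CQP). For every optimal solution $x^*$,*

$$
\int_0^T(\tilde x_n-x^*)^\top(-D)(\tilde x_n-x^*)\,dt\le2\big(V(\mathrm{CQP})-\Phi(\tilde x_n)\big)\le2\varepsilon_n .
$$

*If every $D(t)$ is negative definite, the whole sequence converges in $L^2$, with error $O(\sqrt{\varepsilon_n})$.*

*Proof.* The sequence is bounded in $L^\infty$, so weakly-star convergent subsequences exist. Their limits satisfy the linear constraints almost everywhere. By (A1), setting a limit equal to zero on the exceptional set makes it feasible everywhere. It is optimal because $\varepsilon_n\to0$ and $\Phi$ is weakly upper semicontinuous on $L^2$.

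For the inequality, expand $\Phi$ about $x^*$. The linear term in the feasible direction $\tilde x_n-x^*$ is nonpositive. ∎

## 6. Computational Procedure and Examples

Given a tolerance $\epsilon>0$, we proceed as follows.

- **Step 1.** Choose $k\ge1$ and $n\ge2$, and compute $X$, $W$ and $Y$.
- **Step 2.** Interpolate the data, and solve $(\mathrm P_n)$ and $(\mathrm D_n)$.
- **Step 3.** Compute $\varepsilon_n$ from (4). If $\varepsilon_n>\epsilon$, double $n$ and return to Step 2.
- **Step 4.** Return the feasible solutions (2).

The procedure terminates by Theorem 4.1(i). For $C^\beta$ data with $\beta>1$, any $\eta>0$ and sufficiently large $k$, it stops with $n=O(\epsilon^{-\beta/(2\beta-1)-\eta})$. We have not made the constants $C$ explicit, and the stopping test does not use them.

**Example 6.1.** Maximize $\int_0^1x\,dt$ subject to $0\le x(t)\le t$. A feasible step function with step lengths $h_1,\dots,h_n$ has error at least $\frac12\sum h_l^2\ge1/(2n)$.

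To compare with other methods, say that a vector function has *complexity at most $n$* if the difference of any two of its components changes sign at most $n$ times. Here sign changes are counted along increasing sequences of points at which the values are nonzero and alternate in sign.

A piecewise polynomial with arbitrary knots and degrees $k_l$ has complexity at most $\sum_l(k_l+1)$. Our solution $\tilde x_n$ has complexity at most $(k+1)n$. Indeed, (2) applies the same nondecreasing map to every component of $x_n(t)$, so it creates no new sign changes.

**Example 6.2.** Fix $\beta>1$ and an integer $r\ge0$, and let $T=1$. For small $\delta>0$ put

$$
s_j=\sum_{l=0}^j(2\beta)^{-l},\qquad\delta_j=\delta^{s_j}\qquad(0\le j\le r).
$$

Let $\ell_0=1$ and $\mu_0=0$. For $1\le j\le r$ let

$$
\ell_j=\delta_{j-1}^{1/\beta},\qquad\mu_j=\delta_j/\ell_j,\qquad\nu_j=\mu_j/11 .
$$

These choices give

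$$
\delta_j^2/\ell_j=\delta^2\qquad(0\le j\le r). \tag{21}
$$

As $\delta\to0$, the quantities $\delta_j/\delta_{j-1}$, $\delta_{j-1}/\ell_j$, $\ell_j/\ell_{j-1}$ and $\mu_j$ all tend to zero.

Choose a smooth function $\chi$ of period one that equals $0$ on $[0,\frac14]$, equals $1$ on $[\frac12,\frac34]$, and is strictly monotone on each of the other two quarters. Put

$$
b_j(t)=\delta_j+(\delta_{j-1}-\delta_j)\,\chi(t/\ell_j).
$$

The $C^\beta$ norms of the $b_j$ are bounded independently of $\delta$. The intervals of length $\ell_j/4$ on which $b_j=\delta_j$ will be called *windows*.

For complex functions $u_0,\dots,u_r$, let $y_0=\delta+\int_0^tu_0$ and $y_j=\int_0^tu_j$ for $j\ge1$. Define the residuals

$$
R_0=\delta u_0+\mathrm iy_0,\qquad R_j=b_j(t)(u_j-\nu_ju_{j-1})+(\mathrm i+\mu_j)y_j\quad(j\ge1). \tag{22}
$$

Regard $u$ and $R$ as real vectors with $m=2r+2$ components, and write $R_{[l]}$ for the real components of $R$. Introduce variables $a,a',z\in\mathbb R_+^m$, and set $u=a-a'$ and $S=\mathbf 1^\top(a+a')$. The problem is

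$$
\begin{aligned}
\text{maximize}\quad&\int_0^1\sum_{l=1}^m(z_l+S)\,dt\\
\text{subject to}\quad&a_l+a_l'\le1,\qquad z_l+S\pm R_{[l]}\le m+1+\int_0^tS\qquad(1\le l\le m).
\end{aligned} \tag{23}
$$

This is an instance of (CQP) with $p=q=6r+6$ and $D=0$. The data $K,f,g$ are constant in time. The entries of $K$ lie in $[0,2]$, the nonzero entries of $B$ lie in $[\frac12,\frac32]$, and $g\ge0$. Thus (A1) and (A2) hold with $\sigma=\frac12$, and the constants in Theorem 4.1 are uniform in $\delta$.

**Theorem 6.1.** *Let $\beta>1$ and $r\ge0$, and put*

$$
\gamma_r=\frac2{s_r}=\frac{2-1/\beta}{1-(2\beta)^{-r-1}} .
$$

*There is $c>0$ with the following property. For every sufficiently large $n$, one can choose $\delta$ so that every feasible solution of (23) of complexity at most $n$ has objective error at least $cn^{-\gamma_r}$.*

*Proof.* *Step 1: the error dominates the residual.* A feasible solution has $S\le m$ and $|u_j|\le\sqrt2$, where bars around a complex number denote its modulus. Summing the constraints shows that its objective value is at most

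$$
V_0-\int_0^1|R|\,dt,\qquad V_0=m\big(m+1+\tfrac m2\big).
$$

We claim that the solution of $R=0$ has $|u_j|\le1$ for all $j$. This holds for $u_0=-\mathrm ie^{-\mathrm it/\delta}$. For $j\ge1$,

$$
y_j'=-\frac{\mathrm i+\mu_j}{b_j}\,y_j+\nu_ju_{j-1}.
$$

The integral of $\mu_j/b_j$ over any interval of length $\ell_j$ lies in $[\frac14,1]$. If $|u_{j-1}|\le1$, variation of constants gives

$$
|y_j|\le\nu_j\ell_j\sum_{l\ge0}e^{-l/4}\le\tfrac5{11}\delta_j,\qquad|u_j|\le2\cdot\tfrac5{11}+\tfrac1{11}=1,
$$

which proves the claim.

For this $u$, take $a=(\mathbf 1+u)/2$, $a'=(\mathbf 1-u)/2$ and $z_l=1+mt$. The resulting solution is feasible and has value $V_0$. Hence every feasible solution has error at least $\int_0^1|R|$.

*Step 2: a small residual forces oscillation at every level.* Consider a sequence $\delta\to0$ and feasible solutions with $\int_0^1|R|=o(\delta^2)$. We prove the following statement by induction on $j$.

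$(H_j)$ There is $c_j>0$ such that, for small $\delta$, there are at least $c_j/\ell_j$ disjoint intervals $I=[t_I,t_I+\ell_j/4]$ and numbers $A_I$ with $|A_I|\ge c_j$ for which, uniformly in $I$,

$$
\int_I\big|u_j(t)-A_Ie^{-(\mathrm i+\mu_j)(t-t_I)/\delta_j}\big|\,dt=o(\ell_j).
$$

The numbers $A_I$ are then also bounded, because $|u_j|\le\sqrt2$.

For $j=0$, (22) gives $|y_0-\delta e^{-\mathrm it/\delta}|\le\delta^{-1}\int|R_0|=o(\delta)$. Therefore $\int_0^1|u_0+\mathrm ie^{-\mathrm it/\delta}|=o(1)$, which proves $(H_0)$.

Assume $(H_{j-1})$. For some $c>0$, its intervals contain at least $c/\ell_j$ blocks $\Pi=[t_0,t_0+2\ell_j]$ with $t_0\in2\ell_j\mathbb Z$. The damping factor in $(H_{j-1})$ is at least $e^{-1/4}$ and varies by $o(1)$ on a block. The approximation errors in $(H_{j-1})$ sum to $o(1)$, and $\int|R|=o(\delta_j^2/\ell_j)$ by (21). By averaging, at least half of the blocks satisfy, uniformly,

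$$
\int_\Pi|R_j|=o(\delta_j^2),\qquad\int_\Pi\big|u_{j-1}-Ae^{-\mathrm it/\delta_{j-1}}\big|=o(\ell_j), \tag{24}
$$

where $A$ depends on the block and $|A|$ is bounded above and away from zero.

On such a block put $\phi(t)=(\mathrm i+\mu_j)\int_{t_0}^tb_j^{-1}$ and $Z=e^\phi y_j$. Then $Z'=e^\phi(\nu_ju_{j-1}+R_j/b_j)$. By (24),

$$
Z(t)-Z(t_0)=\nu_jA\int_{t_0}^te^{\phi(s)-\mathrm is/\delta_{j-1}}\,ds+o(\delta_j). \tag{25}
$$

The integrand has increasing modulus with values in $[1,e^2]$, and its argument has derivative $1/b_j-1/\delta_{j-1}$. On an interval where $\chi(s/\ell_j)=1$, the argument is constant.

The rest of the block contributes $o(\ell_j)$ to the integral, uniformly in $t$. To see this, fix $\eta\in(0,1)$. The set where $\chi(s/\ell_j)\le1-\eta$ splits into a bounded number of intervals on which the derivative of the argument is monotone and at least $\eta/(2\delta_{j-1})$. Integration by parts bounds their contribution by $O(\delta_{j-1}/\eta)=o(\ell_j)$. The relative measure of the set where $1-\eta<\chi(s/\ell_j)<1$ tends to zero with $\eta$.

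It follows that $Z$ varies by $o(\delta_j)$ on each of the two windows in $\Pi$. Between them lies one interval of length $\ell_j/4$ on which the argument is constant. So from the first window to the second, $Z$ changes by at least

$$
\nu_j|A|\ell_j/4-o(\delta_j)=|A|\delta_j/44-o(\delta_j).
$$

One of the two windows, say $I$, therefore has $|Z(t_I)|\ge|A|\delta_j/100$. On this window,

$$
u_j=-\frac{\mathrm i+\mu_j}{\delta_j}\,Ze^{-\phi}+\nu_ju_{j-1}+\frac{R_j}{\delta_j}.
$$

The last two terms have $L^1(I)$ norm $o(\ell_j)$. Replacing $Z$ by $Z(t_I)$ also costs $o(\ell_j)$. This proves $(H_j)$.

*Step 3: counting sign changes.* Cut the intervals in $(H_r)$ into pieces of length $2\pi\delta_r$, discarding the remainders. There are at least $c/\delta_r$ pieces, for some $c>0$. On at least half of them, $\operatorname{Re}u_r$ is within mean distance $o(1)$ of a full period of a sinusoid whose amplitude is bounded away from zero. On each such piece it takes both signs.

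Thus no sequence of feasible solutions has both error $o(\delta^2)$ and complexity $o(1/\delta_r)$. Consequently there is $c'>0$ such that, for all small $\delta$, every feasible solution of complexity at most $c'/\delta_r$ has error at least $c'\delta^2$. Choose $\delta$ so that $\delta_r=c'/n$. Then $\delta^2=(c'/n)^{2/s_r}$, and the theorem follows. ∎

Since $\gamma_r\downarrow2-1/\beta$, the exponent $2-1/\beta$ in Theorem 4.1(ii) cannot be replaced by a larger one that is valid in all dimensions and uniformly over bounded $C^\beta$ data. This remains true for linear objectives with $B$ as the only time-dependent datum. For $\beta=2$, the exponents $\gamma_r$ are $2,\ 8/5,\ 32/21,\dots$, with limit $3/2$. For $r=0$ all the data are constant and $\gamma_0=2$, so the limiting order $2$ in Theorem 4.1(iii) for $\beta\ge2$ is also best possible in the same uniform sense.
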